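# ON THE LIMITS OF CONSISTENCY OF SEQUENTIALLY NORMALIZED LEAST SQUARES IN MISSPECIFIED POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We determine how far the consistency theorem of Schmidt and Roos [1] for Sequentially Normalized Least Squares (SNLS) extends to misspecified models. The setting is degree selection in polynomial regression, with design points drawn independently from a compactly supported law $\mu$ without atoms. We prove three results:

(i) SNLS is consistent for every continuous mean and every positive continuous variance function if and only if the orthonormal polynomials of $\mu$, up to the largest candidate degree, are bounded by $\sqrt2$ on its support.

(ii) If $\mu$ has a density, $\sqrt2$ is an asymptotic *lower* bound for the maxima of these polynomials. The condition in (i) then holds at all degrees only for one explicit one-parameter family of densities, up to affine maps.

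(iii) The lower bound can fail if $\mu$ has no density.

Let $S\subset\mathbb R$ be the support of $\mu$, and let $u_1,u_2,\ldots$ be independent with law $\mu$. The responses are

$$y_t=f(u_t)+\sigma(u_t)\varepsilon_t, \tag{1}$$

where $f$ and $\sigma>0$ are continuous on $S$, and the $\varepsilon_t$ are independent $N(0,1)$ variates, independent of the design. The candidates are the constant-variance polynomial models of degrees $k=0,\ldots,K$. The bound $K\ge1$ is fixed as the sample size grows.

Write $p_0,p_1,\ldots$ for the orthonormal polynomials of $\mu$, with positive leading coefficients, and put

$$f_j=\int fp_j\,d\mu,\qquad M_j=\max_{x\in S}p_j(x)^2 .$$

The *target degree* $k_0$ is the largest $j\le K$ with $f_j\ne0$, or zero if there is none. It indexes the smallest candidate that approximates $f$ as well as any other. It equals the degree of $f$ when $f$ is a polynomial of degree at most $K$. A criterion is *consistent* if it selects $k_0$ with probability tending to one.

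BIC is consistent for every $\mu$, $f$ and $\sigma$ above (Proposition 1; see [2] for general results of this kind). For SNLS the answer depends on the design. The exceptional densities in (ii) are

$$w_\alpha(x)=\frac{|x|}{\pi\sqrt{(1-x^2)(x^2-\alpha^2)}},\qquad \alpha<|x|<1,\quad 0\le\alpha<1. \tag{2}$$

Here $w_0$ is the arcsine density, and the others are supported on two intervals of equal length.

SNLS was introduced in [3]. Its consistency for a true model among the candidates was proved in [1] and extended to non-normal errors in [4]. The expansion of the score under misspecification comes from [1], which builds on Wei [5]. We know of no earlier characterization of the designs for which consistency survives misspecification.

Result (ii) is a theorem about orthogonal polynomials. When $S$ is an interval, the uniqueness of the arcsine law follows from Szegő's asymptotics for leading coefficients [6]. For densities positive almost everywhere on an interval, Máté, Nevai and Totik [7] describe the oscillation of $p_j$. Alpan and Zinchenko [8] obtain sharp lower bounds on general sets for a different quantity, the norm of a monic polynomial relative to the capacity. Our theorem assumes no regularity of the density or of its support, and it has extremal cases that do not occur on an interval.

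## 2. THE SNLS SCORE UNDER MISSPECIFICATION

Fix a degree $k$ and a starting index $m\ge K+1$. Least squares fits do not depend on the polynomial basis, so we take

$$\mathbf x_t=(p_0(u_t),\ldots,p_k(u_t))',\qquad \mathbf J_t=\sum_{i\le t}\mathbf x_i\mathbf x_i'.$$

The design points are almost surely distinct, so $\mathbf J_m$ is invertible. Let $\hat{\boldsymbol\beta}_t$ and $\mathrm{RSS}_t$ be the least squares estimate and the residual sum of squares for the first $t$ observations. Set

$$\hat e_t=y_t-\mathbf x_t'\hat{\boldsymbol\beta}_t,\qquad \hat\tau_n=\frac1{n-m}\sum_{t=m+1}^n\hat e_t^2 .$$

In the form given in [1, Proposition 1], the score is

$$\mathrm{SNLS}_n(k)=\frac{n-m}2\ln(2\pi e\hat\tau_n)+\ln\frac{|\mathbf J_n|}{|\mathbf J_m|}+\frac12\ln n+O(1). \tag{3}$$

The bounded term plays no role below. Let $\hat k_n$ minimize (3) over $0\le k\le K$. For comparison, BIC minimizes $\frac n2\ln\mathrm{RSS}_n+\frac{k+1}2\ln n$.

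Define

$$r=f-\sum_{j\le K}f_jp_j,\qquad v=r^2+\sigma^2,\qquad \bar v=\int v\,d\mu,\qquad \rho_j=\frac1{\bar v}\int p_j^2v\,d\mu .$$

The next statement is a random-design version of [1, Theorem 2]. We include a proof because the variance is allowed to vary.

**Proposition 1.** *Almost surely, $\hat k_n\ge k_0$ for all large $n$, and for $k_0<k\le K$,*

$$\mathrm{SNLS}_n(k)-\mathrm{SNLS}_n(k_0)=\frac{\ln n}{2}\sum_{j=k_0+1}^k(2-\rho_j)+o(\ln n). \tag{4}$$

*Almost surely, BIC selects $k_0$ for all large $n$.*

*Proof.* All limits are almost sure. Let $\eta_t=y_t-\sum_{j\le k}f_jp_j(u_t)$, so that $\mathbb E[\mathbf x_t\eta_t]=0$. The strong law gives $\mathbf J_t/t\to\mathbf I$ and $\hat{\boldsymbol\beta}_t\to(f_0,\ldots,f_k)'$. Since $\mathbf x_t$ is bounded,

$$\hat e_t^2=\eta_t^2+o(1)(1+\eta_t^2),\qquad c_t:=\mathbf x_t'\mathbf J_{t-1}^{-1}\mathbf x_t=(1+o(1))\|\mathbf x_t\|^2/t .$$

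The least squares recursion $\mathrm{RSS}_t-\mathrm{RSS}_{t-1}=(1+c_t)\hat e_t^2$ (see [5]) yields

$$\sum_{t=m+1}^n\hat e_t^2=\mathrm{RSS}_n-\mathrm{RSS}_m-\sum_{t=m+1}^nc_t\hat e_t^2 .$$

For independent, identically distributed, integrable $W_t$, the strong law and summation by parts give $\sum_{t\le n}W_t/t=(\mathbb EW_1+o(1))\ln n$. Hence the last sum above is $(\mathbb E[\|\mathbf x_1\|^2\eta_1^2]+o(1))\ln n$.

Put $Q_n=\sum_{t\le n}\eta_t^2$ and $\mathbf s_n=\sum_{t\le n}\mathbf x_t\eta_t$. By the law of the iterated logarithm,

$$\mathrm{RSS}_n=Q_n-\mathbf s_n'\mathbf J_n^{-1}\mathbf s_n=Q_n+O(\ln\ln n).$$

It follows that $\hat\tau_n$ and $\mathrm{RSS}_n/n$ both tend to $\bar v+\sum_{k<j\le K}f_j^2$. Under either criterion, a degree below $k_0$ therefore loses to $k_0$ by a margin of order $n$.

For $k\ge k_0$, the variables $\eta_t$ do not depend on $k$, and $Q_n/n\to\bar v$. This proves the claim about BIC. Moreover,

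$$\sum_{t=m+1}^n\hat e_t^2=Q_n-\Big(\bar v\sum_{j\le k}\rho_j+o(1)\Big)\ln n,\qquad \ln|\mathbf J_n|=(k+1)\ln n+o(1).$$

Substituting in (3) and expanding the logarithm about $Q_n$ gives (4). □

When $\sigma$ is constant and $r=0$, every $\rho_j$ equals one and (4) is the BIC penalty. In general the two penalties differ. The symbol $\xi$ in [1] denotes a leverage-weighted mean squared approximation error in its equation (8), but an unweighted one in its equation (12). These need not agree, so the equivalence with BIC stated there can fail for misspecified candidates. The consistency corollary of [1] is unaffected, since such candidates lose to a true model by order $n$.

**Theorem 1.** *Let $\mu$ be compactly supported and without atoms.*

*(a) If $M_j\le2$ for $1\le j\le K$, then for every $f$ and $\sigma$ in (1), almost surely $\hat k_n=k_0$ for all large $n$.*

*(b) If $M_j>2$ for some $1\le j\le K$, there are $f$ and $\sigma$ with $k_0=j-1$ such that almost surely $\hat k_n\ge j$ for all large $n$. One may take either $f$ a polynomial of degree $j-1$, or $\sigma$ constant and $f$ a polynomial of degree above $K$.*

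*Proof.* Under the hypothesis of (a), the function $2-p_j^2$ is nonnegative on $S$ and has integral one. Thus

$$\bar v(2-\rho_j)=\int(2-p_j^2)v\,d\mu\ge\min_S\sigma^2>0,$$

and Proposition 1 applies.

For (b), it suffices by Proposition 1 to arrange that $k_0=j-1$ and $\int(p_j^2-2)v\,d\mu>0$. The open set $O=\{p_j^2>2\}$ has positive $\mu$-measure.

For the first example, let $h=\max(p_j^2-2,0)$, $f=p_{j-1}$ and $\sigma^2=h+\epsilon$. The integral equals $\int h^2d\mu-\epsilon$, which is positive for small $\epsilon>0$.

For the second, note that $L^2(O,\mu)$ is infinite-dimensional because $\mu$ has no atoms. Choose a nonzero $r_0\in L^2(\mu)$ that vanishes off $O$ and is orthogonal to $p_0,\ldots,p_K$. Then $\int(p_j^2-2)r_0^2\,d\mu>0$. Polynomials are dense in $L^2(\mu)$, so the same inequality holds for a sufficiently long partial sum $r$ of the orthogonal expansion of $r_0$. Take $f=p_{j-1}+r$ and a constant $\sigma^2<\int(p_j^2-2)r^2d\mu$. □

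The second example follows the normal linear model of [1] and almost surely satisfies both of its design assumptions. Only the requirement that the true model be a candidate is dropped.

For a concrete case, let $\mu$ be uniform on $[-1,1]$, $K=1$ and $y_t=u_t^6+0.1\,\varepsilon_t$. Then $k_0=0$ and

$$\int(p_1^2-2)v\,d\mu=\frac{116}{9555}-\frac1{100}>0 .$$

Thus SNLS eventually retains a linear term whose population coefficient is zero.

## 3. LARGE-DEGREE BEHAVIOR

In this section $d\mu=w\,dx$, and $\Sigma=\{w>0\}$. For $z$ in the upper half-plane $\mathbb C_+$, define

$$\psi_j(z)=\int\frac{p_j(t)}{t-z}\,d\mu(t),\qquad F=\psi_0 .$$

These functions have finite nontangential boundary values almost everywhere, which we denote by the same symbols. The boundary values satisfy $\operatorname{Im}\psi_j=\pi wp_j$. On $\Sigma$, put

$$A_j=\frac{|\psi_j|}{\pi w}.$$

We show that $p_j$ behaves like a sine wave with amplitude $A_j$. The equidistribution of its phase is a form of the convergence in value distribution of Breimesser and Pearson [9], as developed by Remling [10]. The use of weak limits of analytic functions is also close in spirit to Khrushchev's work on the unit circle [11]. We give a direct proof of what we need.

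**Lemma 1.** *Suppose that $\limsup M_j\le M<\infty$ along some sequence of degrees tending to infinity. Then along a subsequence, $A_j$ converges $\mu$-almost everywhere to a function $A$ with*

$$A^2\le M\quad\mu\text{-a.e.},\qquad \int A^2\,d\mu=2 .$$

*Proof. Step 1: weak limits.* For $j\ge1$, let

$$G_j=p_j\psi_j,\qquad R_j=F-\psi_j/p_j .$$

By orthogonality, $G_j(z)=\int(t-z)^{-1}p_j(t)^2\,d\mu(t)$. Pass to a subsequence along which the probability measures $p_j^2d\mu$ converge weakly. Then $G_j\to G$ on $\mathbb C_+$, where $G$ is the Cauchy transform of a probability measure.

The function $R_j$ is the Cauchy transform of the $j$-point Gauss quadrature measure of $\mu$ [6, Sections 3.4–3.5]. Hence it maps $\mathbb C_+$ into itself, is real on $\mathbb R$ away from its poles, and tends to $F$ on $\mathbb C_+$.

With $\operatorname{Log}$ the principal logarithm, set

$$B_j=\frac{R_j-i}{R_j+i},\qquad H_j=\operatorname{Log}(-iG_j)-\operatorname{Log}(1-B_j).$$

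Define $B$ and $H$ in the same way from $F$ and $G$. All these functions are analytic on $\mathbb C_+$, with $|B_j|<1$ and $|\operatorname{Im}H_j|\le\pi$. Also $B_j\to B$ and $H_j\to H$ pointwise there.

Identify $\mathbb C_+$ with the unit disc, so that normalized arc length becomes $d\lambda=dx/(\pi(1+x^2))$. By M. Riesz's theorem on conjugate functions, the $H_j$ are bounded in the Hardy space of exponent four. Therefore, for $a\in\{0,1,2\}$ and each integer $s\ge0$, the functions $H_j^aB_j^s$ are bounded in the Hardy space of exponent two. They converge pointwise, so their boundary values converge weakly in $L^2(\lambda)$ to $H^aB^s$.

For $0<\delta<1$, let $E_\delta=\{x\in\Sigma:|B(x)|\le1-\delta\}$. Since $\operatorname{Im}F=\pi w$, these sets exhaust $\Sigma$ up to a null set as $\delta\downarrow0$. Call $\Phi(x,\zeta)=\sum_{s\ge0}\phi_s(x)\zeta^s$ *admissible* if its coefficients are measurable and $\sum_s\sup_{E_\delta}|\phi_s|<\infty$ for each $\delta$. Products of admissible functions are admissible. Truncating the series shows that

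$$H_j^a\,\Phi(\cdot,B_j)\to H^a\,\Phi(\cdot,B)\quad\text{weakly in }L^2(E_\delta,\lambda),\qquad a=0,1,2. \tag{5}$$

*Step 2: the amplitude converges.* Almost everywhere on $\Sigma$, both $p_j$ and $R_j$ are real and $\psi_j=p_j(F-R_j)$. Consequently

$$|\psi_j|^2=(-iG_j)\cdot\big(-i(R_j-\bar F)\big). \tag{6}$$

Both factors have positive real part, so their principal logarithms add. The second factor is

$$\frac{1+B_j}{1-B_j}+\frac{1+\bar B}{1-\bar B}=\frac{2(1-\bar BB_j)}{(1-B_j)(1-\bar B)} .$$

Its principal logarithm equals

$$\ln2+\operatorname{Log}(1-\bar BB_j)-\operatorname{Log}(1-B_j)-\operatorname{Log}(1-\bar B).$$

Indeed, the two expressions agree at $B=B_j=0$ and are continuous on the connected set $|B|<1$, $|B_j|\le1$, $B_j\ne1$. Thus (6) gives

$$\ell_j:=\ln|\psi_j|^2=H_j+\Phi(\cdot,B_j),$$

where

$$\Phi(\cdot,\zeta)=\ln2-\operatorname{Log}(1-\bar B)+\operatorname{Log}(1-\bar B\zeta)$$

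is admissible.

Put $\ell=H+\Phi(\cdot,B)$. By (5), both $\ell_j\to\ell$ and $\ell_j^2\to\ell^2$ weakly in $L^2(E_\delta,\lambda)$. The $\ell_j$ are real, so $\ell$ is real and

$$\int_{E_\delta}(\ell_j-\ell)^2\,d\lambda\to0 .$$

Letting $\delta\downarrow0$ shows that $\ell_j\to\ell$ in $\mu$-measure. Along a further subsequence, $A_j\to A:=e^{\ell/2}/(\pi w)<\infty$ almost everywhere with respect to $\mu$.

*Step 3: the phase equidistributes.* On $\Sigma$, define

$$Z_j=\frac{R_j-F}{R_j-\bar F}=\frac{1-\bar B}{1-B}\cdot\frac{B_j-B}{1-\bar BB_j}.$$

Then $|Z_j|=1$ and $|1-Z_j|=2\pi w/|F-R_j|$. Hence

$$p_j^2=\tfrac14A_j^2\,|1-Z_j|^2. \tag{7}$$

For each integer $s\ge1$, $Z_j^s$ is an admissible function of $B_j$ that vanishes when $B_j$ is replaced by $B$. By (5) and boundedness, $\int\phi Z_j^s\,d\mu\to0$ for all $\phi\in L^1(\mu)$. The same holds for $\bar Z_j^s$. Expanding $(1-Z_j)^s(1-\bar Z_j)^s$ now gives

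$$\int\phi\,|1-Z_j|^{2s}\,d\mu\to\binom{2s}{s}\int\phi\,d\mu. \tag{8}$$

*Step 4: conclusion.* By Egorov's theorem, there are sets $D$ of $\mu$-measure arbitrarily close to one on which $A$ is bounded and $A_j\to A$ uniformly. By (7) and (8),

$$\int_Dp_j^{2s}\,d\mu\to4^{-s}\binom{2s}{s}\int_DA^{2s}\,d\mu. \tag{9}$$

The limit is at most $M^s$. Taking $s$-th roots and letting $s\to\infty$ shows that $A^2\le M$ almost everywhere on $D$, and hence $\mu$-almost everywhere.

Finally, $\int p_j^2\,d\mu=1$, and the complement of $D$ contributes at most $(M+o(1))(1-\mu(D))$. Equation (9) with $s=1$ therefore gives $\frac12\int A^2d\mu=1$. □

## 4. THE DESIGNS FOR WHICH SNLS REMAINS CONSISTENT

We use the three-term recurrence

$$xp_j=a_{j+1}p_{j+1}+b_jp_j+a_jp_{j-1}. \tag{10}$$

Here $a_j>0$ for $j\ge1$, and both coefficient sequences are bounded because $S$ is compact.

**Theorem 2.** *Let $\mu$ be a compactly supported probability measure on $\mathbb R$ with a density. Then*

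$$\liminf_{j\to\infty}M_j\ge2. \tag{11}$$

*Moreover, the following are equivalent:*

*(a) $M_j\le2$ for every $j$;*

*(b) $\liminf_{j\to\infty}\max(M_{j-1},M_j,M_{j+1})\le2$;*

*(c) after an affine change of variable, the density of $\mu$ is $w_\alpha$ for some $0\le\alpha<1$.*

*Proof.* If the lower limit in (11) is a finite number $M$, Lemma 1 gives $2=\int A^2d\mu\le M$. This proves (11). Clearly (a) implies (b).

*(b) implies (c).* When $M=2$, Lemma 1 forces $A^2=2$ almost everywhere. Applying it three times, we obtain a sequence of degrees $j$ along which

$$A_{j-1},\ A_j,\ A_{j+1}\to\sqrt2\qquad\mu\text{-a.e.}$$

We may also assume that $a_j\to a$, $a_{j+1}\to a'$ and $b_j\to b$ along this sequence.

For $j\ge1$, the functions $\psi_j$ satisfy (10), since $\int p_j\,d\mu=0$. Multiplying that recurrence by $\bar\psi_j$ and taking imaginary parts shows that, on the real line, $a_j\operatorname{Im}(\psi_j\bar\psi_{j-1})$ does not depend on $j$. From $a_1\psi_1=1+(x-b_0)F$ we find

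$$a_j\operatorname{Im}(\psi_j\bar\psi_{j-1})=-\pi w. \tag{12}$$

For almost every $x\in\Sigma$, the identity

$$x-b_j=a_j\frac{\psi_{j-1}}{\psi_j}+a_{j+1}\frac{\psi_{j+1}}{\psi_j}$$

describes a triangle in the complex plane. Its base lies on the real axis and has length $|x-b_j|$. Its other sides have lengths

$$a_jA_{j-1}/A_j\to a,\qquad a_{j+1}A_{j+1}/A_j\to a'.$$

By (12), its height is $\pi w/|\psi_j|^2=1/(\pi wA_j^2)$, which tends to $1/(2\pi w)$. Heron's formula for the area gives, in the limit,

$$\frac{(x-b)^2}{\pi^2w(x)^2}=\big((a+a')^2-(x-b)^2\big)\big((x-b)^2-(a-a')^2\big)$$

for almost every $x\in\Sigma$. The left side is positive when $x\ne b$, so $|a-a'|<|x-b|<a+a'$ almost everywhere on $\Sigma$.

Change variable to $(x-b)/(a+a')$, and put $\alpha=|a-a'|/(a+a')<1$. The density then equals $w_\alpha$ almost everywhere on the set where it is positive. Since both densities integrate to one, they agree almost everywhere.

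*(c) implies (a).* The numbers $M_j$ are affine invariant. Let $T_l$ be the Chebyshev polynomials of the first kind. For $\alpha=0$ we have $p_j=\sqrt2\,T_j$ for $j\ge1$, so suppose that $\alpha>0$. Define $t$ and $\kappa>0$ by

$$x^2=\frac{1-\alpha^2}{2}(t+\cosh\kappa),\qquad \cosh\kappa=\frac{1+\alpha^2}{1-\alpha^2}.$$

Under $w_\alpha$, the variable $t=\cos\theta$ has the arcsine law $\omega$ on $[-1,1]$. By symmetry, $p_{2l}(x)=\sqrt2\,T_l(t)$ for $l\ge1$, which settles the even degrees.

For the odd degrees, let $l\ge0$ and

$$g=\frac{\cosh((l+1)\kappa)}{\cosh(l\kappa)}\in[1,e^\kappa],\qquad P(t)=\frac{T_{l+1}(t)+gT_l(t)}{t+\cosh\kappa}.$$

The numerator vanishes at $t=-\cosh\kappa$, so $P$ is a polynomial of degree $l$. It is orthogonal to all lower degrees with respect to $(t+\cosh\kappa)\,d\omega$.

Its squared norm for this measure is $g\int T_lP\,d\omega=g$. To see this, note that $P=2T_l+{}$lower terms if $l\ge1$, and $P=1$ if $l=0$. Hence $p_{2l+1}(x)$ is a multiple of $xP(t)$, and

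$$p_{2l+1}(x)^2=\frac{\big(\cos(l+1)\theta+g\cos l\theta\big)^2}{g(t+\cosh\kappa)}\le\frac{|e^{i\theta}+g|^2}{g(t+\cosh\kappa)}=\frac{2t+g+g^{-1}}{t+\cosh\kappa}\le2 .$$

The last step uses $1\le g\le e^\kappa$. □

Theorems 1 and 2 together give the statistical conclusion.

**Corollary 1.** *Let $\mu$ have a compactly supported density. SNLS is consistent for all $K$, $f$ and $\sigma$ in (1) if and only if the density is an affine image of some $w_\alpha$.*

*For every other such density, any three consecutive, sufficiently large integers include a $j$ with the following property. For each $K\ge j$, there are examples of both types in Theorem 1(b), with target degree $j-1$, on which SNLS almost surely overfits for all large $n$. On the same examples, BIC almost surely selects the target for all large $n$.*

The lower bound (11) has two further consequences.

First, the log-determinant term in (3) cannot be reduced. Multiply it by a constant $L>1/2$. The proofs of Proposition 1 and Theorem 1 then hold with $2L$ in place of $2$. For a correctly specified model with constant variance, every such $L$ gives consistency. But if $L<1$, (11) shows that no compactly supported density gives consistency for all $K$, $f$ and $\sigma$. The weight used by SNLS is thus the smallest at which such a density exists.

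Second, there are no exceptional product densities in two dimensions. Let two covariates be independent, with compactly supported densities. List all their monomials so that each follows its divisors, and use the first $K+1$ initial segments of the list as candidates.

The proofs in Section 2 apply to the orthonormalized list. The matrix $\mathbf J_m$ is again almost surely invertible, because its determinant is a nonzero polynomial in the design points. The orthonormalized functions are products of the two univariate orthonormal systems. By (11), their squared maxima are at least $4-o(1)$ when both degrees are large. The failures in Theorem 1(b) therefore occur for every sufficiently large $K$.

It remains to show that Theorem 2 needs a density. The construction uses iterated quadratic preimages, a familiar source of Cantor measures with tractable orthogonal polynomials (see [12]).

**Theorem 3.** *For every $\epsilon>0$, there is a compactly supported probability measure without atoms such that $M_j\le1+\epsilon$ for all $j$.*

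*Proof.* Choose $\delta_s\in(0,1/2]$, $s\ge0$, so small that $\Pi_0\le1+\epsilon$, where

$$\Pi_s=\prod_{i\ge s}\frac{1+3\delta_i}{1-\delta_i}.$$

The maps $t\mapsto\pm\sqrt{1+\delta_st/2}$ send $[-2,2]$ into itself and have Lipschitz constants below $1/2$. Given independent fair signs $\chi_s$, there are therefore unique $U_s\in[-2,2]$ with

$$U_s=\chi_s\sqrt{1+\delta_sU_{s+1}/2},\qquad s\ge0 .$$

The law $\nu_s$ of $U_s$ is symmetric. It has no atoms, because $U_s$ determines $\chi_s,\chi_{s+1},\ldots$. On its support, $1-\delta_s\le x^2\le1+\delta_s$.

Write $p_j$ and $\tilde p_j$ for the orthonormal polynomials of $\nu_s$ and $\nu_{s+1}$, and let $t=2(x^2-1)/\delta_s$. Symmetry gives $p_{2l}(x)=\tilde p_l(t)$, and hence

$$M_{2l}(\nu_s)=M_l(\nu_{s+1}). \tag{13}$$

It also gives $b_j=0$ in (10), so that $xp_{2l+1}=a_{2l+2}p_{2l+2}+a_{2l+1}p_{2l}$. The coefficients satisfy

$$a_{2l+1}^2+a_{2l+2}^2=\int x^2p_{2l+1}^2\,d\nu_s\le1+\delta_s,$$

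$$a_{2l+1}a_{2l+2}=\int x^2p_{2l}p_{2l+2}\,d\nu_s=\frac{\delta_s}2\int t\,\tilde p_l\tilde p_{l+1}\,d\nu_{s+1}\le\delta_s .$$

Thus $(a_{2l+1}+a_{2l+2})^2\le1+3\delta_s$, and

$$M_{2l+1}(\nu_s)\le\frac{1+3\delta_s}{1-\delta_s}\max\{M_l(\nu_{s+1}),M_{l+1}(\nu_{s+1})\}. \tag{14}$$

Now $M_0(\nu_s)=1$ and $M_1(\nu_s)\le(1+\delta_s)/(1-\delta_s)\le\Pi_s$. Since $\lceil j/2\rceil<j$ for $j\ge2$, induction on $j$ using (13) and (14) gives $M_j(\nu_s)\le\Pi_s$ for all $j$ and $s$. Take $\mu=\nu_0$. □

For $\epsilon\le1$, Theorem 1(a) shows that SNLS is consistent on these designs for all $K$, $f$ and $\sigma$.

## 5. REFERENCES

[1] D. F. Schmidt and T. Roos, "On the consistency of sequentially normalized least squares," in *Proc. Workshop on Information Theoretic Methods in Science and Engineering*, 2010.

[2] C.-Y. Sin and H. White, "Information criteria for selecting possibly misspecified parametric models," *Journal of Econometrics*, vol. 71, pp. 207–225, 1996.

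[3] J. Rissanen, T. Roos, and P. Myllymäki, "Model selection by sequentially normalized least squares," *Journal of Multivariate Analysis*, vol. 101, no. 4, pp. 839–849, 2010.

[4] J. Määttä, D. F. Schmidt, and T. Roos, "Subset selection in linear regression using sequentially normalized least squares: asymptotic theory," *Scandinavian Journal of Statistics*, vol. 43, no. 2, pp. 382–395, 2016.

[5] C. Z. Wei, "On predictive least squares principles," *The Annals of Statistics*, vol. 20, no. 1, pp. 1–42, 1992.

[6] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[7] A. Máté, P. Nevai, and V. Totik, "Oscillatory behavior of orthogonal polynomials," *Proceedings of the American Mathematical Society*, vol. 96, pp. 261–268, 1986.

[8] G. Alpan and M. Zinchenko, "Sharp lower bounds for the Widom factors on the real line," arXiv:1907.12492, 2019.

[9] S. V. Breimesser and D. B. Pearson, "Asymptotic value distribution for solutions of the Schrödinger equation," *Mathematical Physics, Analysis and Geometry*, vol. 3, pp. 385–403, 2000.

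[10] C. Remling, "The absolutely continuous spectrum of Jacobi matrices," *Annals of Mathematics*, vol. 174, pp. 125–171, 2011.

[11] S. Khrushchev, "Schur's algorithm, orthogonal polynomials, and convergence of Wall's continued fractions in $L^2(\mathbb T)$," *Journal of Approximation Theory*, vol. 108, pp. 161–248, 2001.

[12] G. Alpan and A. Goncharov, "Orthogonal polynomials for the weakly equilibrium Cantor sets," *Proceedings of the American Mathematical Society*, vol. 144, pp. 3781–3795, 2016.
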